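# Statistics-Oblivious Analog Combining for Task-Based Quantization with Application to Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware-limited task-based quantizers tune an analog combiner to the statistics of their input, so the analog network must be reconfigured whenever these statistics change. We ask what is lost when the combiner is fixed once and for all. We use the standard additive-noise model of dithered analog-to-digital converters (ADCs) without overload. Each ADC has its own gain control, and only the linear digital stage knows the statistics. The task has $n$ uncorrelated entries of unknown variances, and there are $P\ge n$ ADCs of relative noise level $\epsilon$.

We show that an identity matrix, extended by rows of reciprocals of independent Gaussians, is nearly optimal for every variance profile. Its expected mean-squared error (MSE) is at most $(P+\epsilon n)/(P-n+1)$ times that of the best combiner tuned to the profile. For $\epsilon\le1$, the smallest achievable worst-case ratio is of order $P/(P-n+1+n\sqrt\epsilon)$. Consequently, for $n\ge4^b$, matching a tuned system with $n$ ADCs of $b$ bits takes $b+\frac12\log b+O(1)$ bits per real dimension. It takes $2b+O(1)$ bits if one follows the usual rule of using at most $n$ ADCs. We also treat systems with fewer ADCs than entries. For massive MIMO channel estimation, we obtain one deterministic sequence of combiners whose asymptotic guarantee covers all attenuations and all continuous spatial spectra, with an explicit extra factor for pilot contamination and noise.

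## I. Introduction

A receiver often digitizes a signal only in order to estimate a few quantities from it. Shlezinger, Eldar and Rodrigues [1], [2] showed that such a receiver gains considerably from a linear analog combiner placed before its scalar ADCs. Their optimal combiner extracts the relevant components, reweights them according to their variances, and spreads them evenly over the ADCs. At high resolution the reweighting is the half-whitening of classical linear coding [3]. They also showed that, under a bit budget, one should use no more ADCs than the task has dimensions.

In [1] this design is applied to massive multiple-input multiple-output (MIMO) channel estimation. There the decorrelating basis is available in advance, since the pilots separate the users and the discrete Fourier transform (DFT) asymptotically diagonalizes the antenna correlation. The variances, however, depend on where the users are and on how the scatterers are distributed. Updating a digital filter to follow them is easy. Updating an analog network requires a controllable complex gain for each of its entries.

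Later work extended the framework to sampling [4] and to non-uniform quantizers [5], with combiners that again depend on the statistics. The same is true of the transforms recently proposed for dithered matrix products [6]. The robust design of [7] tolerates bounded errors around nominal parameters. Blind modulo ADCs [8] dispense with prior statistics, but use a nonlinear, adaptive front end. The closest question we know of is that of [9], which shows that a vector quantization codebook can be made independent of the distortion metric at a cost of $0.11$ bit. Its encoder knows the metric and is unrestricted. To our knowledge, the worst-case cost of a fixed linear combiner has not been studied.

In this work we determine this cost up to absolute constants when there are at least as many ADCs as entries, in the model of [1] with a separate gain control at each ADC. The obvious fixed designs, such as separate ADCs for each entry or a phase shifter network, lose a factor of $n$ at high resolution. We show that a suitable heavy-tailed matrix makes the gain controls perform half-whitening on average, whatever the variances are. Its loss is at most $2+\epsilon$ with $2n$ ADCs, and tends to one as $P/n$ grows. We then prove a converse that applies to every combiner. It shows that at high resolution an efficient oblivious system must use more ADCs than the task has dimensions.

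Several ingredients have precedents. Stable random matrices are a standard tool in sketching [10], and the normalized stable vector in Lemma 2 appears in [11]. Lemma 3 is a sharp trace inequality that we have not found elsewhere. Its proof leaves two samples out, and is inspired by the leave-one-out argument of [12]. A factor $1/(P-n+1)$ also arises in volume sampling [13], where the sampling law depends on the data.

Section II reviews the model. Section III contains the main results, and Section IV applies them to massive MIMO. Section V concludes, and the longer proofs are in the Appendix.

Throughout, $(\cdot)^H$ is the Hermitian transpose, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th standard basis vector. Logarithms are to base 2.

## II. Preliminaries in Task-Based Quantization

The MSE of a task-based quantizer is the minimum MSE (MMSE) of the unquantized problem plus the error in recovering the MMSE estimate [1]. We study the second term. Let $x\in\mathbb C^n$ be the vector to be recovered, with zero mean and covariance $\Sigma\succ0$.

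A combiner $A\in\mathbb C^{P\times n}$ has nonzero rows $a_p^H$. The $p$th ADC scales its input to unit power and outputs

$$q_p=\frac{a_p^Hx}{(a_p^H\Sigma a_p)^{1/2}}+\eta_p. \tag{1}$$

The errors $\eta_p$ have variance $\epsilon$, and are uncorrelated with each other and with the signals. This is the model of dithered quantization without overload [14] used in [1], and all our results are stated within it. With $b$ bits per real dimension and the support used in the simulations of [1], the noise level is

$$\epsilon_b=\frac{16}{3\cdot4^b-8},\qquad \tfrac{16}{3}4^{-b}\le\epsilon_b\le\tfrac{32}{5}4^{-b}\quad(b\ge2). \tag{2}$$

The scaling in (1) is ordinary automatic gain control, for which each ADC needs only its own input power.

The best linear digital processing has MSE

$$\begin{aligned}\mu(A,\Sigma)&=\min_B\Big\{\operatorname{Tr}\big[(I-BA)\Sigma(I-BA)^H\big]+\epsilon\sum_p\|Be_p\|^2a_p^H\Sigma a_p\Big\}\\&=\operatorname{Tr}\Big(\Sigma^{-1}+\frac1\epsilon\sum_p\frac{a_pa_p^H}{a_p^H\Sigma a_p}\Big)^{-1}.\end{aligned} \tag{3}$$

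The first form shows that $\mu$ is nondecreasing and concave in $\Sigma$. Rescaling a row of $A$ does not change $\mu$, and adding a row cannot increase it.

A *profile* is a vector $\phi\in(0,\infty)^n$ of standard deviations. For $\Sigma=\Phi^2$ with $\Phi=\operatorname{diag}(\phi)$ we write $\mu(A,\phi)$, and (3) becomes

$$\mu(A,\phi)=\operatorname{Tr}\,\Phi^2\big(I+\epsilon^{-1}S\big)^{-1},\qquad S=\sum_pu_pu_p^H,\qquad u_p=\frac{\Phi a_p}{\|\Phi a_p\|}. \tag{4}$$

Our benchmark is the *tuned* optimum $\mu_P^{\rm o}(\phi)=\inf_A\mu(A,\phi)$. A tuned combiner can absorb the gains, so this is the optimum characterized in [1, Thm. 3]. We need only the following estimate of it.

**Lemma 1.** *Order $\phi$ decreasingly, let $k=\min(P,n)$, and set $h=\sum_{i\le k}\phi_i$ and $\tau=\sum_{i>k}\phi_i^2$. Then*

$$\frac{\epsilon h^2}{P+\epsilon k}+\tau\le\mu_P^{\rm o}(\phi)\le\frac{\epsilon h^2}{P}+\tau. \tag{5}$$

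*Proof:* The matrix $S$ has trace $P$ and rank at most $k$. If $t_1\ge t_2\ge\cdots$ are its eigenvalues, von Neumann's trace inequality gives $\mu\ge\sum_i\epsilon\phi_i^2/(\epsilon+t_i)$. The lower bound follows by Cauchy–Schwarz. For the upper bound, take $(u_p)_i=\sqrt{\phi_i/h}\,\exp(2\pi\sqrt{-1}\,pi/P)$ for $i\le k$, and zero otherwise. Then $S$ is diagonal, with $S_{ii}=P\phi_i/h$ for $i\le k$. ∎

For $P\ge n$, the tuned system thus gives entry $i$ roughly the share $\phi_i/\|\phi\|_1$ of the range of each ADC. Its error is about $\epsilon\|\phi\|_1^2/P$.

## III. Oblivious Analog Combining

### A. Problem Formulation

An *oblivious combiner* is a matrix $A$, possibly drawn at random when the hardware is built, whose law does not depend on $\phi$. The digital stage knows both $A$ and $\phi$. The *price of obliviousness* is

$$\rho(n,P,\epsilon)=\inf_{\text{law of }A}\ \sup_\phi\ \frac{\mathbb E\,\mu(A,\phi)}{\mu_P^{\rm o}(\phi)}.$$

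A row that selects an entry uniformly at random gives every entry the average share $1/n$. A row of constant modulus gives entry $i$ the share $\phi_i^2/\|\phi\|^2$. The required share lies between these two, and it must be produced without knowing $\phi$.

### B. The Lévy Combiner

**Definition 1.** For $P\ge n$, the first $n$ rows of the *Lévy combiner* form the identity matrix. Its remaining entries are $1/\zeta_{pi}$, where the $\zeta_{pi}$ are independent real standard Gaussians.

The name refers to $w=1/\zeta^2$, which has the Lévy distribution, with $\mathbb Ee^{-tw}=e^{-\sqrt{2t}}$. In particular, for independent copies $w_i$ and numbers $c_i\ge0$,

$$\sum_ic_i^2w_i\ \text{ has the law of }\ \Big(\sum_ic_i\Big)^2w. \tag{6}$$

**Lemma 2.** *Let $a$ have independent entries $1/\zeta_i$, and let $u=\Phi a/\|\Phi a\|$. Then $\mathbb E\,uu^H=\Phi/\|\phi\|_1$ for every profile $\phi$.*

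*Proof:* The off-diagonal entries vanish by sign symmetry. Differentiating the Laplace transform gives

$$\mathbb E\frac{\phi_i^2w_i}{\sum_l\phi_l^2w_l}=\int_0^\infty\mathbb E\Big[\phi_i^2w_i\,e^{-t\sum_l\phi_l^2w_l}\Big]dt=\int_0^\infty\frac{\phi_i}{\sqrt{2t}}e^{-\sqrt{2t}\|\phi\|_1}dt=\frac{\phi_i}{\|\phi\|_1}.\qquad∎$$

A single distribution therefore has exactly the desired shares for all profiles. This does not yet bound the MSE. There may be far fewer random rows than entries, so their sum need not be close to its mean. The next lemma requires no concentration.

**Lemma 3.** *Let $u_1,\dots,u_m$, with $m\ge0$, be independent copies of any random unit vector $u\in\mathbb C^n$, and let $\Pi=\mathbb E\,uu^H$. Then*

$$\mathbb E\operatorname{Tr}\,\Pi^2\Big(I+\sum_{p=1}^mu_pu_p^H\Big)^{-1}\le\frac1{m+1}.$$

*Proof:* See Appendix A.

Equality holds when $u$ is deterministic. Combining the two lemmas gives our first main result.

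**Theorem 1.** *Let $P\ge n$ and $\epsilon>0$, and let $A$ be the Lévy combiner. For every covariance $\Sigma\succ0$ with diagonal entries $\phi_i^2$,*

$$\mathbb E\,\mu(A,\Sigma)\le\frac{\epsilon\|\phi\|_1^2}{P-n+1}. \tag{7}$$

*In particular, for uncorrelated entries with any profile,*

$$\mathbb E\,\mu(A,\phi)\le\frac{P+\epsilon n}{P-n+1}\,\mu_P^{\rm o}(\phi). \tag{8}$$

*Proof:* First let $\Sigma=\Phi^2$. The identity rows contribute $I$ to $S$ in (4). With $\Pi=\Phi/\|\phi\|_1$,

$$\mu(A,\phi)=\epsilon\|\phi\|_1^2\operatorname{Tr}\,\Pi^2\Big((1+\epsilon)I+\sum_{p>n}u_pu_p^H\Big)^{-1}.$$

Lemmas 2 and 3 give (7), and Lemma 1 then gives (8).

For general $\Sigma$, let $D$ be a diagonal matrix of independent uniform signs. The matrix $AD$ has the law of $A$, up to the signs of its first $n$ rows. By concavity,

$$\mathbb E\mu(A,\Sigma)=\mathbb E\mu(AD,\Sigma)=\mathbb E\mu(A,D\Sigma D)\le\mathbb E\mu(A,\Phi^2).\qquad∎$$

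Comparing (7) with (5) shows that, at high resolution, $n-1$ additional ADCs replace all analog knowledge of the variances.

**Example 1.** Let $n=1000$, $P=2000$ and $\phi_i=1/i$, with $\epsilon$ small. The tuned error is about $0.028\epsilon$. Sending each entry to two ADCs gives about $0.82\epsilon$. The Lévy combiner gives at most $0.056\epsilon$.

### C. The Price of Obliviousness

When $P$ is very close to $n$, Theorem 1 can be improved by adding a few pairs of entries before combining, which frees some ADCs. With this modification the design is optimal up to constants.

**Theorem 2.** *Let $P\ge n$ and $0<\epsilon\le1$, and set $\Delta=P-n+1+n\sqrt\epsilon$. Then*

$$\frac{\epsilon}{64\Delta}\le\inf_{\text{law of }A}\sup_\phi\frac{\mathbb E\,\mu(A,\phi)}{\|\phi\|_1^2}\le\frac{4\epsilon}{\Delta},\qquad\quad\frac{P}{64\Delta}\le\rho(n,P,\epsilon)\le\frac{8P}{\Delta}. \tag{9}$$

*Moreover, for an absolute constant $c>0$,*

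$$1+c\,\frac{n-1}{P-n+1}\le\liminf_{\epsilon\to0}\rho\le\limsup_{\epsilon\to0}\rho\le1+\frac{n-1}{P-n+1}, \tag{10}$$

*and $\rho(n,n,\epsilon)\to n$ as $\epsilon\to0$.*

*Proof:* See Appendix B.

By (10), the high-resolution form of (8) is exact at $P=n$. It also approaches one at the best possible rate as $P/n$ grows. The next result shows that the separate gain controls are essential.

**Proposition 1.** *Suppose that all ADCs share one support, so that each output $a_p^Hx$ receives noise of variance $\epsilon\max_r\|\Phi a_r\|^2$. Then, for every $P\ge n$, the price has limit inferior at least $n$ as $\epsilon\to0$.*

*Proof:* Choose $i$ uniformly, and set $\phi_i=1$ and all other entries to $\epsilon^{1/4}$. Let $y=\|Ae_i\|^2/\|A\|_F^2$, which lies in $[0,1]$ and has mean $1/n$. The noise variance is at least $\epsilon y\|A\|_F^2/P$. Since $\operatorname{Tr}X^{-1}\ge n^2/\operatorname{Tr}X$ for $X\succ0$, the MSE is at least $\epsilon n^2y/(P+n\sqrt\epsilon)$. Its mean is therefore at least $\epsilon n/(P+n\sqrt\epsilon)$, whereas $\mu_P^{\rm o}\le\epsilon(1+n\epsilon^{1/4})^2/P$. ∎

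In a phase shifter network all ADC inputs have the same power. Proposition 1 thus applies to such networks even when gain controls are present.

### D. Fixed Bit Budget

Extra ADCs consume bits, so we next compare systems by their total budget. The reference is the tuned system with $n$ ADCs of $b$ bits. An oblivious system with $P$ ADCs of $b'$ bits uses $Pb'/n$ bits per real dimension. We say that it *matches* the reference if its expected MSE is no larger for every profile. The resolutions $b,b'\ge2$ are integers, with noise levels given by (2).

**Corollary 1.** *Let $n\ge4^b$. The smallest budget of a matching oblivious system is*

$$b+\tfrac12\log b+O(1).$$

*Under the restriction $P\le n$ it is $2b+O(1)$. The $O(1)$ terms are bounded by absolute constants.*

*Proof:* The reference error lies between $\epsilon_b\|\phi\|_1^2/(2n)$ and $\epsilon_b\|\phi\|_1^2/n$.

For achievability, take $P=n+\lfloor n/b\rfloor$. By (7) it suffices that $b\,\epsilon_{b'}\le\epsilon_b/2$, which holds for some $b'\le b+\frac12\log b+2$. The budget is at most $(1+1/b)b'$. For $P=n$, by (9) it suffices that $4\sqrt{\epsilon_{b'}}\le\epsilon_b/2$, which holds with $b'=2b+O(1)$.

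Conversely, suppose that a system with $P=(1+\delta)n\ge n$ matches. By (9),

$$\epsilon_{b'}\le64\,\epsilon_b\big(\delta+1/n+\sqrt{\epsilon_{b'}}\big).$$

If the second or third term in the parentheses is the largest, then $b'\ge2b-O(1)$. This includes the case $\delta=0$. Otherwise $b'\ge b-\frac12\log\delta-O(1)$, and there are two possibilities. If $b'<b/2$, then $\delta$, and hence the budget, is at least a constant times $2^b$. If $b'\ge b/2$, the budget is at least

$$b'+\frac{\delta b}2\ge b+\frac12\log b+\frac{\delta b-\log(\delta b)}2-O(1)\ge b+\frac12\log b-O(1).$$

Finally, suppose that a system with $P<n$ matches. Adding rows until $P=n$ shows that $b'\ge2b-O(1)$. For the flat profile, Lemma 1 gives $n-P\le\epsilon_bn$. The budget is thus at least $(1-\epsilon_b)b'\ge2b-O(1)$. ∎

With known statistics, ADCs beyond the dimension of the task are wasteful [1, Cor. 2]. For large $b$, Corollary 1 reverses this guideline for oblivious systems. Adding a fraction $1/b$ of ADCs almost halves the required budget.

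### E. Fewer ADCs than Entries

A tuned system with $k<n$ ADCs discards the weakest entries. An oblivious system does not know which entries these are. Truncating the heavy tails nevertheless lets it compete, with a number of ADCs that does not depend on $n$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $1\le k\le n$, $P\ge25k$ and $0<\epsilon\le1$. Let*

$$A_{pi}=\gamma_{pi}\min\big(1/|\zeta_{pi}|,\,k\big),$$

*where the $\gamma_{pi}$ are standard proper-complex Gaussians, the $\zeta_{pi}$ are standard real Gaussians, and all are independent. Then, for every profile,*

$$\mathbb E\,\mu(A,\phi)\le\Big(1+\frac{Ck}P\Big)\mu_k^{\rm o}(\phi).$$

*Proof:* See Appendix C.

The benchmark here has $k$ ADCs of the same resolution, so the oblivious system spends $P/k$ times as many bits. For $\epsilon=0$, a bound of this form is the familiar guarantee of Gaussian sketching [15]. Theorem 3 also matches the quantization term $\epsilon h^2/k$ in (5).

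## IV. Application: Massive MIMO Channel Estimation

We use the multi-cell model of [1, Sec. IV]. A base station with $N$ antennas receives

$$Y=\sum_mG_m\Theta+W.$$

The $K\times L$ pilot matrix satisfies $\Theta\Theta^H=LI$ and is reused in every cell $m$. The columns of the matrices $G_m$ and $W$ are independent proper-complex Gaussian vectors. Column $u$ of $G_m$ has covariance $d_{m,u}^2C_N$, and each noise column has covariance $\sigma_W^2C_N$. Here $C_N$ is Toeplitz with unit diagonal and a continuous spectrum $s(\omega)$. Continuity follows from the absolute summability assumed in [1, Sec. III-A]. The task is to estimate $G_1$.

The matched filter output $Z=L^{-1}Y\Theta^H$ depends on no channel statistics. Its columns $z_u$ are independent with covariance $\nu_uC_N$, and the MMSE estimate of column $u$ of $G_1$ is $f_uz_u$, where

$$\nu_u=\sum_md_{m,u}^2+\frac{\sigma_W^2}L,\qquad f_u=\frac{d_{1,u}^2}{\nu_u}.$$

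Define

$$\chi=\Big(\max_uf_u\Big)\frac{\sum_u\sqrt{\nu_u}}{\sum_uf_u\sqrt{\nu_u}}.$$

We have $1\le\chi\le\max_uf_u/\min_uf_u$. Thus $\chi$ is close to one when pilot contamination and noise are weak, however unequal the users' powers are.

In the large-array limit, the expectation over the combiner can be removed.

**Proposition 2.** *Fix the pilots, $\epsilon>0$ and $\delta>0$. There is a deterministic sequence of combiners acting on $Y$, with at most $(1+\delta)KN$ outputs, that has the following property. Simultaneously for all positive attenuations, all positive noise powers and all continuous spectra $s$, its MSE in excess of the MMSE satisfies*

$$\limsup_{N\to\infty}\frac{\mu_N}{\mu_N^{\rm o}}\le\chi^2\,\frac{1+\delta+\epsilon}\delta. \tag{11}$$

*Here $\mu_N^{\rm o}$ is the excess MSE of the best tuned system with $\lfloor(1+\delta)KN\rfloor$ ADCs of the same noise level. If the $K$ coefficients $f_u$ may be applied in analog, then (11) holds with $\chi=1$.*

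*Proof:* See Appendix D.

The combiner consists of the matched filter, followed by a DFT and a Lévy combiner on each of a sequence of subarrays. The coefficients $f_u$ do not depend on $s$. Hence $K$ adjustable gains, together with the ADC gain controls, suffice for the last statement.

## V. Conclusions

We studied task-based quantization with an analog combiner that does not know the variances of the signal. Reciprocal Gaussian weights and per-ADC gain control reproduce the half-whitening shares for all profiles at once. For $P\ge n$ and $\epsilon\le1$ we determined the resulting price up to constants. At $b$ bits and large $n$, it amounts to $\frac12\log b+O(1)$ extra bits per real dimension.

The optimal constants in Theorem 2 remain open. Our finite-dimensional guarantees hold for each profile on average over the combiner, and the simultaneous guarantee of Proposition 2 is asymptotic. We have not accounted for overload or for the finite precision of the analog weights.

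## Appendix

### A. Proof of Lemma 3

Take $M=m+2$ independent copies of $u$. Let $R$ be their Gram matrix, with entries $R_{pr}=u_p^Hu_r$, and set

$$Q=(I+R)^{-1},\qquad H=I-Q\succeq0,\qquad h_p=H_{pp}>0,\qquad\bar h_p=Q_{pp}=1-h_p.$$

For $p\ne r$, let $G^{pr}=(I+\sum_{l\ne p,r}u_lu_l^H)^{-1}$. The Schur complement of $I+R$ on the indices $\{p,r\}$ is $I_2+[u_p,u_r]^HG^{pr}[u_p,u_r]$. It is also the inverse of the corresponding $2\times2$ submatrix of $Q$. Hence

$$u_p^HG^{pr}u_r=\frac{H_{pr}}{\bar h_p\bar h_r-|H_{pr}|^2}.$$

By independence, $\mathbb E[(u_p^HG^{pr}u_r)R_{rp}]=\mathbb E\operatorname{Tr}\Pi^2G^{pr}$, which is the quantity to be bounded. Put $T_{pr}=\operatorname{Re}(H_{pr}R_{rp})$. There are $M(M-1)$ ordered pairs, so it suffices to prove the deterministic inequality

$$\sum_{p\ne r}\frac{T_{pr}}{\bar h_p\bar h_r-|H_{pr}|^2}\le M. \tag{12}$$

We split each summand as

$$\frac{T_{pr}}{\bar h_p\bar h_r}+\frac{T_{pr}|H_{pr}|^2}{\bar h_p\bar h_r(\bar h_p\bar h_r-|H_{pr}|^2)}. \tag{13}$$

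*First term.* We use an inequality of Fiedler [16]. For a real diagonal matrix $D$,

$$\operatorname{Tr}(DQDQ^{-1})=\|Q^{1/2}DQ^{-1/2}\|_F^2\ge\operatorname{Tr}D^2,$$

because the squared Frobenius norm dominates the sum of the squared eigenvalues. The left side equals $\sum_p2\bar h_pD_{pp}^2-\sum_{p\ne r}T_{pr}D_{pp}D_{rr}$. Taking $D_{pp}=1/\bar h_p$ gives

$$\sum_{p\ne r}\frac{T_{pr}}{\bar h_p\bar h_r}\le\sum_p\frac{2\bar h_p-1}{\bar h_p^2}=M-\sum_p\frac{h_p^2}{\bar h_p^2}. \tag{14}$$

*Second term.* The vector $y=R^{1/2}e_p$ has unit norm. Since $H=RQ$, we have $h_p=y^HQy$ and

$$(H^2)_{pp}=y^H(Q-Q^2)y\le h_p-h_p^2.$$

Therefore

$$\sum_{r\ne p}|H_{pr}|^2\le h_p(1-2h_p). \tag{15}$$

In particular $h_p\le\frac12$. Indices with $h_p=\frac12$ contribute nothing to (13), so we omit them and set $\psi_p=h_p/\big(\bar h_p^2(1-2h_p)\big)$ for the others. We have $T_{pr}\le|H_{pr}|\le\sqrt{h_ph_r}$, and

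$$\bar h_p\bar h_r-|H_{pr}|^2\ge1-h_p-h_r\ge\sqrt{(1-2h_p)(1-2h_r)}.$$

The second term of (13) is thus at most $|H_{pr}|^2\sqrt{\psi_p\psi_r}\le|H_{pr}|^2(\psi_p+\psi_r)/2$. By (15), its sum over $p\ne r$ is at most $\sum_ph_p^2/\bar h_p^2$. Adding (14) proves (12). ∎

### B. Proof of Theorem 2

Write $m=P-n$.

*Upper bounds.* Choose $j\le n/2$ disjoint pairs of indices uniformly at random, and replace each pair of entries by their sum. The resulting $x'\in\mathbb C^{n-j}$ has uncorrelated entries, with a profile satisfying $\|\phi'\|_1\le\|\phi\|_1$. Apply the Lévy combiner with $P$ rows to $x'$.

The best linear estimate of $x$ from $x'$ is given by a matrix with orthogonal columns of norm at most one. Its residual is uncorrelated with $x'$ and with the ADC errors. A pair $\{i,l\}$ contributes

$$\frac{2\phi_i^2\phi_l^2}{\phi_i^2+\phi_l^2}\le\phi_i\phi_l$$

to the residual energy. For a uniform pair,

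$$\mathbb E\,\phi_i\phi_l=\frac{\|\phi\|_1^2-\|\phi\|^2}{n(n-1)}\le\frac{\|\phi\|_1^2}{n^2}.$$

Theorem 1 now gives

$$\mathbb E\mu\le\|\phi\|_1^2\Big(\frac\epsilon{m+j+1}+\frac j{n^2}\Big).$$

If $m+1\ge n\sqrt\epsilon/2$, take $j=0$, and the parentheses are at most $3\epsilon/\Delta$. Otherwise take $j=\lfloor n\sqrt\epsilon/2\rfloor$, and they are at most $5\sqrt\epsilon/(2n)\le4\epsilon/\Delta$. Since $\mu_P^{\rm o}\ge\epsilon\|\phi\|_1^2/(2P)$, both upper bounds in (9) follow. The upper bound in (10) follows from (8).

*Lower bounds in (9).* Let $V$ be a $d\times P$ matrix with columns $v_p$. Since $(X^{-1})_{pp}\ge1/X_{pp}$ for $X\succ0$,

$$\operatorname{Tr}(I_d+VV^H)^{-1}=d-P+\operatorname{Tr}(I_P+V^HV)^{-1}\ge d-\sum_p\frac{\|v_p\|^2}{1+\|v_p\|^2}. \tag{16}$$

Normalize the rows of $A$ to unit norm. Choose a uniformly random set of $k$ indices, independently of $A$. Let $\phi_i=1$ on this set and $\phi_i=\beta\le1$ elsewhere. Then $\sigma_p^2=\|\Phi a_p\|^2$ is at most one and has mean at least $k/n$.

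For $0<\alpha\le\beta^2/\epsilon$ we have $\Phi^{-2}\preceq(\epsilon\alpha)^{-1}I$. Applying (16) with $v_p=\sqrt\alpha\,a_p/\sigma_p$ to (3) gives

$$\mu\ge\epsilon\alpha\Big(\sum_p\frac{\sigma_p^2}{\sigma_p^2+\alpha}-m\Big)\ge\epsilon\alpha\Big(\frac{\sum_p\sigma_p^2}{1+\alpha}-m\Big).$$

Hence, for at least one choice of the set,

$$\mathbb E\mu(A,\phi)\ge\epsilon\alpha\Big(\frac k{1+\alpha}-m\Big),\qquad\|\phi\|_1\le k+n\beta. \tag{17}$$

If $4m\le n$, take $k=\lceil\max(4m,n\sqrt\epsilon)\rceil$, $\beta=k/n$ and $\alpha=1$. Then $k\le\min(n,4\Delta)$, and (17) gives

$$\frac{\mathbb E\mu}{\|\phi\|_1^2}\ge\frac\epsilon{16k}\ge\frac\epsilon{64\Delta}.$$

If $4m>n$, Lemma 1 gives $\mu/\|\phi\|_1^2\ge\epsilon/(P+\epsilon n)\ge\epsilon/(9\Delta)$. Since $\mu_P^{\rm o}\le\epsilon\|\phi\|_1^2/P$, both lower bounds in (9) follow.

For $P=n$, take instead $k=1$, $\beta=\epsilon^{1/4}$ and $\alpha=\epsilon^{-1/2}$. Then (17) gives $\liminf_{\epsilon\to0}\rho\ge n$, which matches the upper bound in (10).

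*Lower bound in (10).* We may assume $n\ge2$. Split the indices into $k=\lceil n/2\rceil$ strong and $l=\lfloor n/2\rfloor$ weak ones, and split each $a_p$ accordingly into $a_p^{\rm s}$ and $a_p^{\rm w}$. Set $\beta=k/(4P)$ and

$$t=\mathbb E\sum_p\frac{\beta^2\|a_p^{\rm w}\|^2}{\|a_p^{\rm s}\|^2+\beta^2\|a_p^{\rm w}\|^2}.$$

Suppose first that $t>l/2$. Use the profile equal to $1$ on the strong indices and $\beta$ on the weak ones. By (4), $\mu\ge\sum_i\epsilon\phi_i^2/(\epsilon+S_{ii})$, and the weak entries $S_{ii}$ have expected sum $t$. Cauchy–Schwarz and Jensen's inequality give

$$\frac{\mathbb E\mu}\epsilon\ge\frac{k^2}{P-t+\epsilon k}+\frac{\beta^2l^2}{t+\epsilon l}=\frac{\|\phi\|_1^2}{P+\epsilon n}\Big(1+\frac{(y-\vartheta)^2}{y(1-y)}\Big),$$

where

$$y=\frac{t+\epsilon l}{P+\epsilon n}\ge\frac l{2P},\qquad\vartheta=\frac{\beta l}{k+\beta l}\le\frac l{4P}.$$

Thus $(y-\vartheta)^2/y\ge y/4\ge l/(8P)$, and

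$$\frac{\mathbb E\mu}{\mu_P^{\rm o}}\ge\frac P{P+\epsilon n}\Big(1+\frac l{8P}\Big). \tag{18}$$

Suppose next that $t\le l/2$, and lower the weak level to $\beta\sqrt\epsilon$. The same diagonal bound shows that the strong entries contribute at least $\epsilon k^2/(P+\epsilon k)$ to the MSE. A principal block of the inverse of a positive definite matrix dominates the inverse of that block. By (3), the weak entries therefore contribute at least $\epsilon\beta^2\operatorname{Tr}(I_l+VV^H)^{-1}$, where $v_p=\beta a_p^{\rm w}/\|\Phi a_p\|$. By (16) and $\|\Phi a_p\|\ge\|a_p^{\rm s}\|$, this contribution has mean at least $\epsilon\beta^2(l-t)$. Hence

$$\frac{\mathbb E\mu}{\mu_P^{\rm o}}\ge\frac P{(k+\sqrt\epsilon\beta l)^2}\Big(\frac{k^2}{P+\epsilon k}+\frac{\beta^2l}2\Big). \tag{19}$$

The right sides of (18) and (19) do not depend on $A$. Letting $\epsilon\to0$ gives

$$\liminf\rho\ge1+\frac l{32P}\ge1+\frac{n-1}{64P}.$$

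Put $\lambda=P/(P-n+1)$, so that $(n-1)/P=(\lambda-1)/\lambda$. If $\lambda\le128$, the last bound is at least $1+2^{-13}(\lambda-1)$. If $\lambda>128$, then (9) gives $\liminf\rho\ge\lambda/64\ge1+\lambda/128$. This proves (10) with $c=2^{-13}$. ∎

### C. Proof of Theorem 3

The law of $A$ is invariant under column permutations, so we order $\phi$ decreasingly. Let $h=\sum_{i\le k}\phi_i$ and $\tau=\sum_{i>k}\phi_i^2$. Write $\bar w=\min(w,k^2)$. Since $\Pr(w>t)\le t^{-1/2}$, we have $\mathbb E|A_{pi}|^2=\mathbb E\bar w\le2k$.

*Reduction to $k$ entries.* Let $r_p^H$ consist of the first $k$ entries of row $p$, and set

$$\xi_p=1+h^{-2}\sum_{i\le k}|A_{pi}|^2\phi_i^2,\qquad v_p=\frac{r_p}{\sqrt{\xi_p}},\qquad J_p=\sum_{l\le p}v_lv_l^H.$$

The $v_p$ are independent and identically distributed, and $J_p$ is almost surely invertible for $p\ge k$.

Undo the ADC gains digitally. Estimate the last $n-k$ entries by zero, and the first $k$ by least squares with weights $1/\xi_p$. The disturbance in this regression consists of the weak entries and the ADC errors. After averaging over the last $n-k$ columns of $A$, its covariance is diagonal, with $p$th entry at most

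$$\epsilon h^2(\xi_p-1)+(1+\epsilon)2k\tau\le(\epsilon h^2+4k\tau)\xi_p.$$

Lemma 1 gives $\mu_k^{\rm o}\ge\epsilon h^2/(2k)+\tau$. Therefore

$$\mathbb E\mu\le\tau+(\epsilon h^2+4k\tau)\,\mathbb E\operatorname{Tr}J_P^{-1}\le\big(1+4k\,\mathbb E\operatorname{Tr}J_P^{-1}\big)\mu_k^{\rm o}.$$

It remains to show that $\mathbb E\operatorname{Tr}J_P^{-1}=O(1/P)$.

*A negative moment bound.* We claim that there is an absolute constant $c_0\ge1$ such that, for every fixed nonzero $k\times k$ matrix $X\succeq0$,

$$\mathbb E\Big(\frac{\|Xv_p\|}{\operatorname{Tr}X}\Big)^{-2\theta}\le c_0^\theta,\qquad0<\theta\le\tfrac18. \tag{20}$$

Normalize $\operatorname{Tr}X=1$ and put $c_i=X_{ii}$. Given the weights $w_i$ of row $p$, the variable $\|Xr_p\|^2$ is a nonnegative combination of unit exponential variables. Its coefficients sum to $\sum_i\bar w_i\|Xe_i\|^2\ge\sum_i\bar w_ic_i^2$. By convexity,

$$\mathbb E\big[\|Xr_p\|^{-1/2}\,\big|\,w\big]\le\Gamma(3/4)\Big(\sum_i\bar w_ic_i^2\Big)^{-1/4}.$$

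The set $\mathcal I=\{i:c_i\ge1/(2k)\}$ satisfies $\sum_{\mathcal I}c_i\ge\frac12$, and

$$\sum_i\bar w_ic_i^2\ge\min\Big(\sum_{\mathcal I}w_ic_i^2,\ \frac14\Big).$$

By (6), the right side stochastically dominates $\min(w,1)/4$, which has finite negative moments. Thus $\mathbb E\|Xr_p\|^{-1/2}$ is bounded by an absolute constant.

Jensen's inequality over the $\gamma_{pi}$, together with (6), also gives $\mathbb E\xi_p^{1/4}\le1+\mathbb Ew^{1/4}<\infty$. Cauchy–Schwarz now proves (20) for $\theta=\frac18$, and Jensen's inequality extends it to smaller $\theta$.

*Accumulating the rows.* For $p\ge k$, let $F_p=\operatorname{Tr}J_p^{-1}$ and $U_p=\|J_p^{-1}v_{p+1}\|^2/F_p^2$. The Sherman–Morrison formula and the matrix determinant lemma give

$$\frac1{F_{p+1}}-\frac1{F_p}\ge\frac{F_p-F_{p+1}}{F_p^2}=U_p\frac{\det J_p}{\det J_{p+1}}.$$

Let $m=P-k$. Summing over $k\le p<P$ and applying the arithmetic–geometric mean inequality yields

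$$F_P\le\frac1m\Big(\prod_pU_p\Big)^{-1/m}(\det J_P)^{1/m}(\det J_k)^{-1/m}. \tag{21}$$

Set $\theta=3/m$, so that $k\theta\le\frac18$. We bound the third moment of each of the three random factors.

1. Successive conditioning in (20) gives $\mathbb E\prod_pU_p^{-\theta}\le c_0^3$.
2. Since $\mathbb E\|v_p\|^2\le2k^2$, we have $\mathbb E(\det J_P)^\theta\le\mathbb E(\operatorname{Tr}J_P/k)^{k\theta}\le(2Pk)^{k\theta}$.
3. We have $\det J_k=\prod_{p\le k}\|X_pv_p\|^2$, where $X_p$ projects onto the orthogonal complement of $v_1,\dots,v_{p-1}$ and has trace $k-p+1$. By (20), $\mathbb E(\det J_k)^{-\theta}\le c_0^{k\theta}(k!)^{-2\theta}\le(e^2c_0/k^2)^{k\theta}$.

Hölder's inequality applied to (21) gives

$$\mathbb EF_P\le\frac{c_0}m\Big(\frac{2e^2c_0P}k\Big)^{k/m}.$$

Since $(P/k)^{k/m}\le e$, $k\le m$ and $m\ge P/2$, this is $O(1/P)$. ∎

### D. Proof of Proposition 2

Write $\bar s=\frac1{2\pi}\int_0^{2\pi}\sqrt{s(\omega)}\,d\omega$.

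*The tuned system.* The covariance of the MMSE estimate has eigenvalues $f_u^2\nu_u\lambda_i(C_N)$. The lower bound of Lemma 1 remains valid when the combiner acts on all of $Y$. Indeed, after whitening $Y$, this only adds coordinates of weight zero in (4). Szegő's theorem [17] gives $N^{-1}\operatorname{Tr}C_N^{1/2}\to\bar s$. Hence

$$\liminf_{N\to\infty}\frac{\mu_N^{\rm o}}{KN}\ge\frac\epsilon{1+\delta+\epsilon}\Big(\frac{\bar s}K\sum_uf_u\sqrt{\nu_u}\Big)^2. \tag{22}$$

*The fixed combiner.* Divide the array into consecutive subarrays of sizes $j=1,2,\dots,J$, with $J$ as large as possible. Ignore the $O(\sqrt N)$ remaining antennas, which adds $o(N)$ to the error. On subarray $j$, apply the unitary $j$-point DFT to each column of $Z$. Feed the resulting $Kj$ entries to a Lévy combiner with $Kj+\lfloor\delta Kj\rfloor$ rows. These combiners are drawn independently, once for all $N$.

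Let $E_j$ be the MSE (3) of recovering the entries of subarray $j$ from its own ADCs. These entries have variances $\nu_us_j(2\pi i/j)$, where $s_j$ is the Fejér mean of $s$ and converges to $s$ uniformly. Theorem 1 allows correlated entries, so

$$\limsup_{j\to\infty}\frac{\mathbb EE_j}{Kj}\le\frac\epsilon\delta\Big(\frac{\bar s}K\sum_u\sqrt{\nu_u}\Big)^2.$$

The $E_j$ are independent and satisfy $0\le E_j=O(j)$. By Hoeffding's inequality, a deviation of $\sum_{j\le J}E_j$ from its mean by a fixed multiple of $J^2$ has probability exponentially small in $J$. The Borel–Cantelli lemma therefore gives, almost surely,

$$\limsup_{N\to\infty}\frac1{KN}\sum_{j\le J}E_j\le\frac\epsilon\delta\Big(\frac{\bar s}K\sum_u\sqrt{\nu_u}\Big)^2. \tag{23}$$

This argument does not use the normalization of $s$.

Fix a realization for which (23) holds for all positive rational $\nu_u$ and all positive trigonometric polynomials $s$ with rational coefficients. Such a realization exists because this family is countable. Any admissible pair $(\nu,s)$ can be approximated uniformly from above by members of the family. Increasing $\nu$ or $s$ increases the covariance of every subarray in the semidefinite order, and hence does not decrease any $E_j$. The right side of (23) is continuous in $(\nu,s)$, so (23) holds for all admissible pairs.

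Multiplying the estimate of $z_u$ by $f_u$ in the digital stage gives

$$\mu_N\le\Big(\max_uf_u\Big)^2\sum_{j\le J}E_j+o(N).$$

Dividing (23) by (22) proves (11). If the $f_u$ are applied in analog, the same argument applies to the vectors $f_uz_u$, with $f_u^2\nu_u$ in place of $\nu_u$. It gives (11) with $\chi=1$. ∎
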